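\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Elementary Proofs of Optimal Rates for Structured Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
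\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Al-Ghattas, Chen, Sanz-Alonso and Waniorek on tapering estimators of banded covariance operators. The taper is a convolution of two indicator functions, so H\"older's inequality bounds the global error by an integral of local errors. Testing a local error against an independent Gaussian vector turns it into a product of two scalar variables of chi-square type. The proof uses no chaining, net, Gaussian comparison, change of measure or matrix concentration theorem. We also derive the minimax lower bounds for banded and $L^q$-sparse operators from one Gaussian integral. In the sparse case, the argument dispenses with an upper bound on the sparsity parameter.
\end{abstract}

\section{Introduction}

Spatial data are often strongly correlated at short range and nearly uncorrelated at long range. A covariance estimator can exploit this structure by damping the sample covariance away from the diagonal. For Gaussian processes on $[0,1]^d$, Al-Ghattas, Chen, Sanz-Alonso and Waniorek \cite{source} determined the gain: the sample size needed by a tapering estimator is logarithmic in the effective dimension, whereas the sample covariance needs a sample size that is linear in it. They also proved minimax lower bounds for banded and sparse classes.

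The central result of \cite{source} is the upper bound for tapering. Our main purpose is to prove it, for the same estimator and under the same assumptions, from H\"older's inequality and scalar Gaussian moments. We then give short proofs of both lower bounds.

\subsection{Related work}

\subsubsection{Banded covariance matrices}
The paper \cite{czz} found the optimal operator norm rate for banded matrices. It writes the tapering estimator as a difference of averages of principal submatrices, and the idea of reducing to local blocks goes back to that work. Optimality of hard banding was shown in \cite{xb}, general localization functions on multidimensional lattices were treated in \cite{scq}, and adaptive bandwidths were studied in \cite{hit}. These bounds depend on the number of coordinates within the band. They grow under mesh refinement, and so do not yield the result for operators.

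\subsubsection{Unstructured covariance operators}
The dimension-free bound for the sample covariance was proved in \cite{kl} by generic chaining. Later proofs use Gaussian comparison \cite{vh}, which gives a bound in expectation, or entropy duality with truncated Gaussian measures \cite{zh}. Lemma~\ref{lem:cov} below is a moment form of this known bound, and we prove it in full. The principle behind our proof, that a norm is controlled by high moments of Gaussian test functionals, is also known. It appears for vectors in \cite{paouris}. The closest work is \cite{bahmani}, which uses it to derive tail bounds for norms of random vectors and matrices. For Gaussian data, one quadratic test form makes the relevant moment factorize exactly.

\subsubsection{Banded covariance operators}
The only earlier proof of the tapering bound for operators that we know is that of \cite{source}. It expands the taper into $2^d$ signed terms and writes each as a mixture over boxes. It then changes measure to a random configuration of disjoint boxes, which requires a lower bound on the marginal density of a hard-core point process \cite[Lemma A.5]{source}. Finally, it applies the concentration inequality of \cite{kl}, takes a union bound and integrates the tail.

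\subsubsection{Lower bounds}
The lower bounds in \cite{source} embed matrices as piecewise constant kernels, a device that we retain. They then use Assouad's lemma and estimates from \cite{czz,cz}. For the banded class, we instead test the identity against a random rank-one spike, as in the literature on spike detection \cite{br,cmw}. For the sparse class, we follow the two-directional scheme of \cite{cz}, but replace its long affinity estimate by an exact determinant and a product bound.

\subsection{Main contributions and outline}
\begin{itemize}
\item Section~\ref{sec:banded} concerns banded operators. The main result, Theorem~\ref{thm:upper}, is \cite[Theorem 2.5]{source}. Its proof in Appendix~\ref{app:upper} removes the signed expansion, the point process, the union bound and the appeal to \cite{kl}. Theorem~\ref{thm:lower} is the lower bound \cite[Theorem 2.8]{source}.
\item Section~\ref{sec:sparse} concerns sparse operators. Theorem~\ref{thm:sparse} contains the lower bound \cite[Theorem 3.6]{source}. We do not revisit the upper bound for thresholding, which \cite{source} takes from earlier work.
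\item Section~\ref{sec:conclusions} records two further directions.
\end{itemize}
The proof of Theorem~\ref{thm:upper} can be read independently of the lower bounds. No result from the references is used in any proof.

\subsection{Notation}
Throughout, $D=[0,1]^d$. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$ for a scalar random variable $Z$. The effective dimension of a nonzero covariance operator is $r(\CC)=\Tr(\CC)/\|\CC\|\ge1$. For an integral operator $\Delta$, the operator $f\circ\Delta$ is obtained by multiplying its kernel by $f$. We recall Schur's test: an operator with symmetric kernel $a$ has norm at most $\sup_x\int|a(x,y)|\,dy$. The minimax relative risk over a class $\F$, given $N$ independent samples, is
\[
\RR(\F):=\inf_{\hat\CC}\sup_{\CC\in\F}\frac{\E\|\hat\CC-\CC\|}{\|\CC\|}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants whose dependence is specified in each theorem.

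\section{Estimating banded covariance operators}\label{sec:banded}

\subsection{Upper bound}
We work under \cite[Assumption 2.1]{source}, giving names to its two implicit constants.

\begin{assumption}\label{ass}
The observations $u_1,\dots,u_N$ are independent copies of a centered, measurable, square-integrable real Gaussian process on $D$. Its covariance function $k$ and covariance operator $\CC\ne0$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\sup_{x\in D}k(x,x)\le A\Tr(\CC)$.
\item For a positive nonincreasing sequence $\{\nu_m\}$ with $\nu_1=1$,
\[
\sup_{x\in D}\int_{\{y\in D:\,\|x-y\|>m\,r(\CC)^{-1/d}\}}|k(x,y)|\,dy\le B\|\CC\|\nu_m,\qquad m\in\N.
\]
\end{enumerate}
\end{assumption}

Let $\hat\CC$ be the sample covariance operator, with kernel $N^{-1}\sum_n u_n(x)u_n(y)$. The tapering estimator with radius $\kappa>0$ is
\[
\hat\CC_\kappa:=f_\kappa\circ\hat\CC,\qquad
f_\kappa(x,y):=\prod_{i=1}^d\min\Big\{\frac{(2\kappa-|x_i-y_i|)_+}{\kappa},1\Big\}.
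\]

\begin{definition}
The truncation order and the associated rate are
\[
m_*:=\min\Big\{m\in\N:\nu_m\le\sqrt{m^d/N}\Big\},\qquad
\eps_*:=\max_{m\in\N}\Big\{\nu_m\wedge\sqrt{m^d/N}\Big\}.
\]
\end{definition}

With $m_0:=(m_*-1)\vee1$, these quantities satisfy
\begin{equation}\label{eq:mstar}
\sqrt{m_0^d/N}\le\nu_{m_0}\le1,\qquad
\eps_*\asymp\sqrt{m_0^d/N}\asymp\sqrt{m_*^d/N}.
\end{equation}
The first relation follows from minimality of $m_*$ and $\nu_1=1$, and it gives $\eps_*\ge\sqrt{m_0^d/N}$. Considering $m<m_*$ and $m\ge m_*$ separately gives $\eps_*\le\sqrt{m_*^d/N}$. Finally, $m_*\le2m_0$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the choice $\kappa=m_*r(\CC)^{-1/d}$ gives, for every $N\ge1$,
\[
\frac{\E\|\hat\CC_\kappa-\CC\|}{\|\CC\|}\lesssim
\eps_*+\bigg(\sqrt{\frac{\log r(\CC)}{N}}\vee\frac{\log r(\CC)}{N}\bigg).
\]
The implicit constant depends only on $d$, $A$ and $B$.
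\end{theorem}

The proof, given in Appendix~\ref{app:upper}, rests on two deterministic inequalities. Let $\Delta_\theta$ be the restriction of an operator $\Delta$ to the cube of side $3\kappa$ centered at $\theta$. The first inequality is
\[
\|f_\kappa\circ\Delta\|\le3^{d/2}\Big(\kappa^{-d}\int\|\Delta_\theta\|^p\,d\theta\Big)^{1/p}.
\]
The second holds for a symmetric matrix $\Delta$, a standard Gaussian vector $g$ and an even integer $p$:
\[
\|\Delta\|\le\frac{2e}{p}\big(\E_g\langle g,\Delta g\rangle^p\big)^{1/p}.
\]
Each replaces a supremum by an integral of $p$-th powers, so the expectation over the data can be taken first. What remains is a chi-square moment. The single choice $p\asymp m_*^d+\log r(\CC)$ absorbs both the local trace and the volume of the range of $\theta$.

\subsection{Lower bound}
Let $\F(r,\{\nu_m\})$ consist of the covariance operators with $r(\CC)\le r$ that satisfy (i) and (ii) of Assumption~\ref{ass}. As in \cite{source}, the constants defining the class must be large enough to admit the test operators. We take any $A\ge2d^{d/2}$ and $B\ge1$; see also Remark~\ref{rem:constants}.

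\begin{theorem}\label{thm:lower}
If $N>\log r>0$, then, with a constant depending only on $d$,
\[
\RR\big(\F(r,\{\nu_m\})\big)\gtrsim
\min\bigg\{\eps_*+\sqrt{\frac{\log r}{N}},\sqrt{\frac rN}\bigg\}.
\]
\end{theorem}

We use two standard tools, both proved in Appendix~\ref{app:lower}. The first is a variant of \cite[Proposition 2.9]{source}. The second is Le Cam's method with a second moment bound.

\begin{proposition}[Reduction to matrices]\label{prop:red}
Let $\{I_i\}$ be finitely many disjoint cells in $D$ with volumes $w_i\in[w,2w]$, $w>0$, and let $W=\operatorname{diag}(w_i)$. For a covariance matrix $\Sigma$, let $\CC_\Sigma$ have kernel $\sum_{i,j}\Sigma_{ij}\one_{I_i}(x)\one_{I_j}(y)$.
\begin{enumerate}[label=(\alph*)]
\item $\CC_\Sigma$ is a covariance operator with the same norm and trace as $W^{1/2}\Sigma W^{1/2}$.
\item If $\F$ contains $\CC_\Sigma$ for all $\Sigma$ in a family $\mathcal S$ on which $0<\|\Sigma\|\le2$, then
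\[
\RR(\F)\ge\tfrac14\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal S}\E_\Sigma\|\hat\Sigma-\Sigma\|,
\]
where $\E_\Sigma$ refers to $N$ independent samples from $\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:test}
Let $\Sigma_0$ be positive definite and let $|\cdot|_*$ be a seminorm on matrices. Let $H,H'$ be independent copies of a finitely valued random symmetric matrix with $\|\Sigma_0^{-1}\|\|H\|<1$ and $|H|_*\ge\delta$. If
\begin{equation}\label{eq:chi}
\E\det\big(I-\Sigma_0^{-1}H\Sigma_0^{-1}H'\big)^{-N/2}\le2,
\end{equation}
then every estimator satisfies
\[
\tfrac12\E_{\Sigma_0}|\hat\Sigma-\Sigma_0|_*
+\tfrac12\E_H\E_{\Sigma_0+H}|\hat\Sigma-\Sigma_0-H|_*\ge\delta/4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lfloor r^{1/d}\rfloor$ and $J=b^d\in[2^{-d}r,r]$. Divide $[0,d^{-1/2}]^d$ into $J$ cubic cells of diameter $1/b$ and volume $w=d^{-d/2}/J$. Consider
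\[
\Sigma=I+\delta vv^\top,\qquad0\le\delta\le\tfrac12,
\]
where $v$ has entries $\pm\ell^{-d/2}$ on a cubic block of $\ell^d$ cells and vanishes elsewhere.

We claim that $\CC_\Sigma\in\F:=\F(r,\{\nu_m\})$ if $\ell=1$ or $\delta\le\nu_\ell$. We have $r(\CC_\Sigma)\le J\le r$. Condition (i) holds since $k(x,x)\le3/2$ and $\Tr(\CC_\Sigma)\ge d^{-d/2}$. The integral in (ii) involves only points with $\|x-y\|>m/b$, which lie in different cells. It therefore vanishes for $m\ge\ell$, and is at most $w\delta\le\|\CC_\Sigma\|\nu_m$ for $m<\ell$. This proves the claim.

We apply Lemma~\ref{lem:test} with the operator norm, $\Sigma_0=I$ and $H=\delta vv^\top$ for a random $v$. The left side of \eqref{eq:chi} is
\begin{equation}\label{eq:spike}
\E\big(1-\delta^2\langle v,v'\rangle^2\big)^{-N/2}
\le\E\exp\big(N\delta^2\langle v,v'\rangle^2\big).
\end{equation}
Whenever this is at most $2$, Proposition~\ref{prop:red} gives $\RR(\F)\ge\delta/16$.

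\medskip\noindent\textbf{Case 1 (random location).}
Take $\ell=1$, let $v$ be uniform on $\{e_1,\dots,e_J\}$, and set $\delta=\frac12(1\wedge\sqrt{(\log J)/N})$. Then \eqref{eq:spike} is at most $1+e^{N\delta^2}/J\le2$.

\medskip\noindent\textbf{Case 2 (random signs).}
Take a fixed block with $\ell=m_0\wedge b$, give $v$ independent uniform signs, and set $\delta=\frac12\sqrt{\ell^d/N}$. By \eqref{eq:mstar}, $\delta\le\nu_\ell/2$. The normalized Rademacher sum $Y=\ell^{d/2}\langle v,v'\rangle$ satisfies $\E e^{tY}\le e^{t^2/2}$. With an independent standard normal $\gamma$, \eqref{eq:spike} is thus at most
\[
\E e^{Y^2/4}=\E e^{\gamma Y/\sqrt2}\le\E e^{\gamma^2/4}=\sqrt2.
\]

The two cases and \eqref{eq:mstar} give $\RR(\F)\gtrsim\sqrt{(\log J)/N}+(\eps_*\wedge\sqrt{r/N})$. The second term is at least $N^{-1/2}$, so we may replace $\log J$ by $\log r\le\log J+d\log2$. The theorem follows.
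\end{proof}

\begin{remark}\label{rem:constants}
The construction in \cite{source} fills all of $D$ and lets $B$ depend on the first few $\nu_m$. The proof above also covers this convention, with $A=2$ and $B=2/\nu_{\lceil\sqrt d\rceil}$. Divide $D$ itself into $J$ cubes and take $\ell=(\lfloor m_0/\sqrt d\rfloor\vee1)\wedge b$ in Case 2. The integral in (ii) is then at most $2w$ for $m<\sqrt d$, at most $w\delta\le w\nu_m$ for $\sqrt d\le m<\ell\sqrt d$, and zero otherwise.
\end{remark}

\section{Estimating sparse covariance operators}\label{sec:sparse}

For $q\in[0,1]$, write $\|k\|_q^q=\sup_x\int_D|k(x,y)|^q\,dy$, with $0^0=0$, and $\|k\|_\infty=\sup_{x,y}|k(x,y)|$. Following \cite{source}, let $\F(\Gamma_1,\Gamma_2)$ consist of the covariance operators whose $L^q$-sparsity and capacity satisfy
\[
\Gamma_1(q,\CC):=\frac{\|k\|_q^q\|k\|_\infty^{1-q}}{\|\CC\|}\le\Gamma_1,\qquad
\Gamma_2(\CC):=\frac{\E\sup_{x\in D}u(x)}{\sqrt{\|k\|_\infty}}\le\Gamma_2.
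\]
By Schur's test, this class is empty unless $\Gamma_1\ge1$.

\begin{theorem}\label{thm:sparse}
Let $\Gamma_1\ge1$, $\Gamma_2\ge2$ and $N^\beta\le\lfloor\exp(\Gamma_2^2/2)\rfloor$ for some $\beta>1$. Then, with a constant depending only on $\beta$,
\[
\RR\big(\F(\Gamma_1,\Gamma_2)\big)\gtrsim
\min\bigg\{1,\ \Gamma_1\Big(\frac{\Gamma_2}{\sqrt N}\Big)^{1-q}\bigg\}.
\]
\end{theorem}

In \cite[Theorem 3.6]{source} it is also assumed that $\Gamma_1\le MN^{(1-q)/2}\Gamma_2^{q-3}$ for a constant $M$. The second entry of the minimum is then at most $M/4$, so that theorem follows.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Write $\F=\F(\Gamma_1,\Gamma_2)$ and set
\[
J=\lfloor e^{\Gamma_2^2/2}\rfloor,\qquad
\tau=1\wedge\sqrt{\frac{\log J}{N}},\qquad
\eps=\frac\tau2\sqrt{1-\frac1\beta},\qquad
\ell=\Big\lfloor\frac{(\Gamma_1\tau^{-q})\wedge\tau^{-1}}{8}\Big\rfloor.
\]
Since $\log J\ge\Gamma_2^2/4\ge1$, it suffices to prove $\RR(\F)\gtrsim(\ell+1)\tau$. Every process below is constant on the cells of a partition of $D$ into at most $J$ parts. By the usual bound on the expected maximum of $J$ Gaussian variables, its capacity is at most $\sqrt{2\log J}\le\Gamma_2$.

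With $J$ equal cells, every diagonal $\Sigma\neq0$ has $\Gamma_1(q,\CC_\Sigma)=1$. The matrices of Case 1 above therefore give $\RR(\F)\ge\tau/32$. We may now assume $\ell\ge1$. Our choices imply
\begin{equation}\label{eq:par}
2\ell\eps\le\tfrac18,\qquad2\ell\eps^q\le\Gamma_1,\qquad
64\ell^2\le N\le J,\qquad e^{4N\eps^2}\le J^{1-1/\beta}\le J/N.
\end{equation}

Let $b=\lceil J/(4\ell)\rceil$. Index the cells by a disjoint union $\{0\}\cup R\cup G$, where $|R|=b\ell$ and $G$ consists of $\ell$ groups $G_1,\dots,G_\ell$ of size $b$. There are $2b\ell+1\le J/2+2\ell+1\le J$ cells. Give cell $0$ volume $2w$ and every other cell volume $w$, where $w=1/(2b\ell+2)$.

Call a family $(S_i)_{i\in R}$ of subsets of $G$ \emph{admissible} if each $S_i$ has exactly one element in each group, and each element of $G$ lies in at most $2\ell$ of the sets. Cycling through each group produces such a family. Draw an admissible family uniformly, draw independent fair bits $\xi_i\in\{0,1\}$, and put
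\begin{equation}\label{eq:prior}
\Sigma=I+\sum_{i\in R}\xi_iH_i,\qquad
H_i=\eps\big(e_i\one_{S_i}^\top+\one_{S_i}e_i^\top\big).
\end{equation}
Each row of $\Sigma-I$ has at most $2\ell$ nonzero entries, all equal to $\eps$, so $\|\Sigma-I\|\le1/8$. Moreover $\|k\|_\infty=1$, cell $0$ gives $\|\CC_\Sigma\|\ge2w$, and
\[
\|k\|_q^q\le w\max\{2,1+2\ell\eps^q\}\le2w\Gamma_1.
\]
Hence $\CC_\Sigma\in\F$.

For $i\in R$, define the seminorm $|K|_i=|e_i^\top K\one_G|$. Since $|R|=|G|$, the Cauchy--Schwarz inequality gives $|R|^{-1}\sum_{i\in R}|K|_i\le\|K\|$. Lemma~\ref{lem:row} shows that $\E|\hat\Sigma-\Sigma|_i\ge\ell\eps/4$ for every $i$ and every estimator, where the expectation includes the draw of $\Sigma$. Averaging over $i$ and applying Proposition~\ref{prop:red} yields $\RR(\F)\ge\ell\eps/16\gtrsim(\ell+1)\tau$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The optimal rate for tapering follows from two deterministic norm inequalities and one scalar moment bound. Both lower bounds follow from one testing lemma. We mention two directions that the argument suggests.
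\begin{enumerate}
\item Gaussianity of the data enters the upper bound only through the moments of $N^{-1}\sum_n\langle u_n,\psi\rangle^2$ for fixed $\psi$. Scalar estimates for dependent observations may therefore lead to operator versions of the bounds in \cite{hit}.
\item Lemma~\ref{lem:local} uses that the taper is a convolution of two compactly supported square-integrable functions. Hard banding is not of this form, and it would be interesting to have an equally short dimension-free proof for it.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{paouris} R. Adamczak, R. Lata{\l}a, A. E. Litvak, K. Oleszkiewicz, A. Pajor and N. Tomczak-Jaegermann, \emph{A short proof of Paouris' inequality}, Canad. Math. Bull., 57 (2014).
\bibitem{source} O. Al-Ghattas, J. Chen, D. Sanz-Alonso and N. Waniorek, \emph{Optimal estimation of structured covariance operators}, arXiv:2408.02109.
\bibitem{bahmani} S. Bahmani, \emph{Variational tail bounds for norms of random vectors and matrices}, arXiv:2503.17300.
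\bibitem{br} Q. Berthet and P. Rigollet, \emph{Optimal detection of sparse principal components in high dimension}, Ann. Statist., 41 (2013).
\bibitem{cmw} T. T. Cai, Z. Ma and Y. Wu, \emph{Optimal estimation and rank detection for sparse spiked covariance matrices}, Probab. Theory Related Fields, 161 (2015).
\bibitem{czz} T. T. Cai, C.-H. Zhang and H. H. Zhou, \emph{Optimal rates of convergence for covariance matrix estimation}, Ann. Statist., 38 (2010).
\bibitem{cz} T. T. Cai and H. H. Zhou, \emph{Optimal rates of convergence for sparse covariance matrix estimation}, Ann. Statist., 40 (2012).
\bibitem{hit} H.-H. Huang, C.-K. Ing and R. S. Tsay, \emph{Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm}, arXiv:2612.19313.
\bibitem{kl} V. Koltchinskii and K. Lounici, \emph{Concentration inequalities and moment bounds for sample covariance operators}, Bernoulli, 23 (2017).
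\bibitem{lm} B. Laurent and P. Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
\bibitem{scq} H.-X. Sun, S. X. Chen and Y. Qiu, \emph{Localization estimator for high dimensional tensor covariance matrices}, arXiv:2601.06989.
\bibitem{vh} R. van Handel, \emph{Structured random matrices}, in Convexity and Concentration, Springer, 2017.
\bibitem{xb} L. Xiao and F. Bunea, \emph{On the theoretic and practical merits of the banding estimator for large covariance matrices}, arXiv:1402.0844.
\bibitem{zh} N. Zhivotovskiy, \emph{Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle}, arXiv:2108.08198.
\end{thebibliography}

\appendix
\section{Proofs of results in Section~\ref{sec:banded}}

\subsection{Banded covariance operators: Upper bound}\label{app:upper}

For $\theta\in\R^d$, let $S_\theta\subseteq T_\theta$ be the intersections of $D$ with the cubes centered at $\theta$ of sides $\kappa$ and $3\kappa$. Let $d\mu=\kappa^{-d}d\theta$. If $\Delta$ has kernel in $L^2(D\times D)$, let $\Delta_\theta$ be the operator obtained by setting that kernel to zero outside $T_\theta\times T_\theta$. It depends continuously on $\theta$ in Hilbert--Schmidt norm.

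The first lemma passes from global to local errors. It uses the classical representation of the de la Vall\'ee Poussin trapezoid as a convolution of two indicators.

\begin{lemma}\label{lem:local}
For every $p\ge1$,
\[
\|f_\kappa\circ\Delta\|\le3^{d/2}\Big(\int\|\Delta_\theta\|^p\,d\mu\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Intervals of lengths $\kappa$ and $3\kappa$ whose centers are at distance $t$ overlap in length $(2\kappa-t)_+\wedge\kappa$. Multiplying over coordinates gives
\[
f_\kappa(x,y)=\int\one_{S_\theta}(x)\one_{T_\theta}(y)\,d\mu,\qquad x,y\in D.
\]
For unit vectors $\varphi,\psi\in L^2(D)$, put $a(\theta)=\|\one_{S_\theta}\varphi\|\,\|\one_{T_\theta}\psi\|\le1$. Since $\int\|\one_{S_\theta}\varphi\|^2d\mu=1$ and $\int\|\one_{T_\theta}\psi\|^2d\mu=3^d$, we have $\int a\,d\mu\le3^{d/2}$. The claim now follows from Fubini's theorem and H\"older's inequality:
\[
|\langle\varphi,(f_\kappa\circ\Delta)\psi\rangle|
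=\Big|\int\langle\one_{S_\theta}\varphi,\Delta_\theta\one_{T_\theta}\psi\rangle\,d\mu\Big|
\le\int\|\Delta_\theta\|\,a\,d\mu
\le\Big(\int\|\Delta_\theta\|^pa\,d\mu\Big)^{\frac1p}\Big(\int a\,d\mu\Big)^{1-\frac1p}.\qedhere
\]
\end{proof}

The next lemma is a moment version of the familiar chi-square bound \cite{lm}.

\begin{lemma}\label{lem:chisq}
Let $Z=\sum_i\lambda_i(\gamma_i^2-1)$ be a finite sum with independent standard normal $\gamma_i$, where $0\le\lambda_i\le L$ and $\sum_i\lambda_i=T$. For even $p\ge2$,
\[
\|Z\|_{L^p}\le\sqrt{2pLT}+2pL.
\]
\end{lemma}

\begin{proof}
Put $z=\|Z\|_{L^p}$. Apply the integration by parts formula $\E[(\gamma_i^2-1)F]=\E[\gamma_i\partial_iF]$ to $F=Z^{p-1}$. Since $Z^{p-2}\ge0$,
\[
z^p=2(p-1)\E\Big[Z^{p-2}\sum_i\lambda_i^2\gamma_i^2\Big]
\le2pL\,\E\big[Z^{p-2}(Z+T)\big]\le2pL\,(z^{p-1}+Tz^{p-2}).
\]
Thus $z^2\le2pL(z+T)$, which implies the bound.
\end{proof}

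The last lemma controls the local errors.

\begin{lemma}\label{lem:cov}
Let $X_1,\dots,X_N$ be independent centered Gaussian vectors in a separable Hilbert space with covariance $\Sigma$, and let $\hat\Sigma=N^{-1}\sum_nX_n\otimes X_n$. For even $p\ge2$,
\[
\big(\E\|\hat\Sigma-\Sigma\|^p\big)^{1/p}
\le12e\Big(\|\Sigma\|+\frac{\Tr(\Sigma)}{p}\Big)\Big(\sqrt{\frac pN}+\frac pN\Big).
\]
\end{lemma}

\begin{proof}
By projecting onto the first vectors of an orthonormal basis and using monotone convergence, we may assume that the dimension is finite. Let $g,h$ be independent standard Gaussian vectors, independent of the data, and let $\gamma$ be a standard normal variable.

Fix a symmetric matrix $\Delta$ and a unit eigenvector $v$ with eigenvalue $\pm\|\Delta\|$. Then $\|\Delta h\|\ge\|\Delta\|\,|\langle v,h\rangle|$. Also $2\langle g,\Delta h\rangle=\langle g_+,\Delta g_+\rangle-\langle g_-,\Delta g_-\rangle$, where $g_\pm=(g\pm h)/\sqrt2$ are standard Gaussian. These two facts give, respectively, the inequalities in
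\[
\|\gamma\|_{L^p}^2\|\Delta\|
\le\|\gamma\|_{L^p}\big(\E\|\Delta h\|^p\big)^{1/p}
=\|\langle g,\Delta h\rangle\|_{L^p}
\le\|\langle g,\Delta g\rangle\|_{L^p}.
\]
Since $\E\gamma^p=1\cdot3\cdots(p-1)\ge(p/2)!\ge(p/(2e))^{p/2}$, we obtain $\|\Delta\|^p\le(2e/p)^p\,\E_g\langle g,\Delta g\rangle^p$.

Now take $\Delta=\hat\Sigma-\Sigma$ and average over the data. Given $g$, the variables $\langle X_n,g\rangle$ are independent centered normals with variance $\langle g,\Sigma g\rangle$. Hence $\langle g,\Delta g\rangle$ has the law of $\langle g,\Sigma g\rangle(\chi_N^2/N-1)$ with independent factors, and
\[
\big(\E\|\hat\Sigma-\Sigma\|^p\big)^{1/p}
\le\frac{2e}{p}\,\|\langle g,\Sigma g\rangle\|_{L^p}\,\|\chi_N^2/N-1\|_{L^p}.
\]
Lemma~\ref{lem:chisq}, applied to the eigenvalues of $\Sigma$, gives $\|\langle g,\Sigma g\rangle\|_{L^p}\le3(\Tr(\Sigma)+p\|\Sigma\|)$. Applied to $N$ weights equal to $1/N$, it gives $\|\chi_N^2/N-1\|_{L^p}\le2(\sqrt{p/N}+p/N)$.
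\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $r=r(\CC)$ and $\Delta=\hat\CC-\CC$, so that $\hat\CC_\kappa-\CC=f_\kappa\circ\Delta-(1-f_\kappa)\circ\CC$. Let $p$ be the smallest even integer with $p\ge m_*^d+\log r$.

\medskip\noindent\textbf{Bias.}
We have $0\le1-f_\kappa(x,y)\le\one\{\|x-y\|>\kappa\}$. Schur's test and Assumption~\ref{ass}(ii) give
\[
\|(1-f_\kappa)\circ\CC\|\le B\|\CC\|\nu_{m_*}\le B\|\CC\|\sqrt{p/N}.
\]

\noindent\textbf{Variance.}
The operator $\Delta_\theta$ is the sample covariance error of the observations $\one_{T_\theta}u_n$. Their covariance $\CC_\theta$ satisfies $\|\CC_\theta\|\le\|\CC\|$ and, by Assumption~\ref{ass}(i),
\[
\Tr(\CC_\theta)=\int_{T_\theta}k(x,x)\,dx\le(3\kappa)^dA\Tr(\CC)=3^dAm_*^d\|\CC\|\le3^dAp\|\CC\|.
\]
Moreover, $\Delta_\theta=0$ for $\theta$ outside a cube of side $1+3\kappa$, whose $\mu$-measure is $(\kappa^{-1}+3)^d\le4^dr$. Since $(4^dr)^{1/p}\le2^de$, Lemmas~\ref{lem:local} and~\ref{lem:cov} yield
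\[
\big(\E\|f_\kappa\circ\Delta\|^p\big)^{1/p}
\le3^{d/2}(4^dr)^{1/p}\sup_\theta\big(\E\|\Delta_\theta\|^p\big)^{1/p}
\lesssim\|\CC\|\Big(\sqrt{\frac pN}+\frac pN\Big).
\]

Adding the two bounds gives $\E\|\hat\CC_\kappa-\CC\|\lesssim\|\CC\|(\sqrt{p/N}+p/N)$. Finally, $p\le3(m_*^d+\log r)$, and $m_*^d/N\asymp\eps_*^2\le\eps_*$ by \eqref{eq:mstar}.
\end{proof}

\subsection{Banded covariance operators: Lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
The map $Ue_i=w_i^{-1/2}\one_{I_i}$ is an isometry and $\CC_\Sigma=UW^{1/2}\Sigma W^{1/2}U^*$, which proves (a). If $X_n\sim\mathcal N(0,\Sigma)$, then $u_n=\sum_iX_{ni}\one_{I_i}$ has covariance $\CC_\Sigma$. Any estimator $\hat\CC$ based on the $u_n$ thus defines an estimator $\hat\Sigma=W^{-1/2}U^*\hat\CC UW^{-1/2}$ based on the $X_n$. Part (b) follows from $\|\hat\Sigma-\Sigma\|\le\|\hat\CC-\CC_\Sigma\|/w$ and $\|\CC_\Sigma\|\le4w$.
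\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $K=\Sigma_0^{-1/2}H\Sigma_0^{-1/2}$ and define $K'$ likewise. Both have norm less than $1$, so $Q=(I+K)^{-1}+(I+K')^{-1}-I$ is positive definite. If $\phi_\Sigma$ denotes the density of $\mathcal N(0,\Sigma)$, a linear change of variables and the Gaussian integral give
\[
\int\frac{\phi_{\Sigma_0+H}\,\phi_{\Sigma_0+H'}}{\phi_{\Sigma_0}}
=\det\big((I+K)Q(I+K')\big)^{-1/2}=\det(I-KK')^{-1/2}.
\]
Let $L$ be the likelihood ratio of the mixture $\E_H\,\mathcal N(0,\Sigma_0+H)^{\otimes N}$ to $\mathcal N(0,\Sigma_0)^{\otimes N}$. By the last display, $\E_{\Sigma_0}L^2$ is the left side of \eqref{eq:chi}. Set $a=|\hat\Sigma-\Sigma_0|_*\wedge\delta$. Then $|\hat\Sigma-\Sigma_0-H|_*\ge\delta-a$, so the sum of the two risks is at least
\[
\E_{\Sigma_0}\big[a+(\delta-a)L\big]\ge\delta\,\E_{\Sigma_0}[1\wedge L]
\ge\delta\,\E_{\Sigma_0}\big[L-L^2/4\big]\ge\delta/2.\qedhere
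\]
\end{proof}

\section{Proofs of results in Section~\ref{sec:sparse}}

\begin{lemma}\label{lem:row}
If $\Sigma$ is drawn as in \eqref{eq:prior}, then $\E|\hat\Sigma-\Sigma|_i\ge\ell\eps/4$ for every $i\in R$ and every estimator $\hat\Sigma$.
\end{lemma}

\begin{proof}
Condition on $(S_j,\xi_j)_{j\ne i}$ and put $\Sigma_0=I+\sum_{j\ne i}\xi_jH_j$. Then $\Sigma=\Sigma_0+\xi_iH_i$, where $\xi_i$ is a fair bit independent of $H_i$, and $|H_i|_i=\ell\eps$. The absolute row sums of $\Sigma_0-I$ and of $H_i$ are at most $1/8$. By the Neumann series, those of $\Omega:=\Sigma_0^{-1}$ are at most $2$. In particular $\|\Omega\|\|H_i\|<1$, and by Lemma~\ref{lem:test} it suffices to verify \eqref{eq:chi} for the conditional law of $H_i$.

Under this law, $S_i$ picks one element from each group independently. In $G_s$ it picks uniformly among the elements that lie in fewer than $2\ell$ of the other sets. Those sets make only $b\ell-1$ picks in $G_s$, so at least $b/2$ elements are available.

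Let $S,S'$ be independent copies of $S_i$, with corresponding matrices $H,H'$, and put $x=\eps^2\one_S^\top\Omega\one_{S'}$. Since $\Omega e_i=e_i$ and $i\notin G$,
\[
\Omega H\Omega H'=x\,e_ie_i^\top+\eps^2\,\Omega\one_S\one_{S'}^\top.
\]
The two terms act on the span of $e_i$ and on its orthogonal complement, respectively. Each has rank at most one and trace $x$. Therefore $\det(I-\Omega H\Omega H')=(1-x)^2$.

Fix $S'$ and set $z_j=\frac12\sum_{j'\in S'}|\Omega_{jj'}|$. Then $0\le z_j\le1$, $\sum_jz_j\le\ell$, and $|x|\le2\eps^2\sum_{j\in S}z_j\le1/8$. Let $t=4N\eps^2$. Using $(1-x)^{-N}\le e^{2N|x|}$, independence across groups, and $e^{tz}\le1+e^tz$ for $z\in[0,1]$, we obtain
\[
\E_S(1-x)^{-N}\le\E_S\prod_{j\in S}e^{tz_j}
\le\prod_{s=1}^\ell\Big(1+\frac{2e^t}{b}\sum_{j\in G_s}z_j\Big)
\le\exp\Big(\frac{2\ell e^t}{b}\Big).
\]
By \eqref{eq:par} and $b\ge J/(4\ell)$, the last exponent is at most $8\ell^2/N\le1/8$. Averaging over $S'$ proves \eqref{eq:chi}.
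\end{proof}

\end{document}
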